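# The Space Needed to Beat √T Violation in Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained online convex optimization (COCO), a learner chooses a point in $\mathbb R^d$ before seeing a convex cost and a convex constraint. Over $T$ rounds, it must keep both its regret and its cumulative constraint violation (CCV) small. Sinha and Vaze obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV with a policy that carries only $d+2$ numbers between rounds. Their lower bound needs $d\ge T$, and later improvements in low dimension retain all past constraints. We determine how much storage an improvement requires. For every $d\ge2$ and every $T$, any randomized policy that carries $M$ bits between rounds satisfies, in the worst case,

$$\mathrm{Regret}\times\mathrm{CCV}=\Omega\!\left(\frac{T\,2^{-b}}{(1+b)^2}\right),\qquad b=\frac{M+\log_2T}{\lfloor d^2/4\rfloor}.$$

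Thus a policy with $O(\sqrt T)$ regret that stores a few vectors at logarithmic precision has $\Omega(\sqrt T)$ CCV already when $d\ge\log T$. We also give a policy that attains the leading constant in the exponent. Together, the two results show that $O(\sqrt T)$ regret and $T^\alpha$ CCV, for $0<\alpha<1/2$ and large $T$, take $\big(\tfrac{1-2\alpha}{8}d^2+O(d)\big)\log_2T$ bits.

## 1 Introduction

COCO is a repeated game on a convex set $\mathcal X\subseteq\mathbb R^d$. On round $t$, a policy plays $x_t\in\mathcal X$. An adversary sees $x_t$ and answers with a convex cost $f_t$ and a convex constraint $g_t(x)\le0$. Let $\mathcal X^\star$ be the set of points of $\mathcal X$ that meet all $T$ constraints. The policy is judged by

$$\mathrm{Regret}_T=\max_{u\in\mathcal X^\star}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^T\big(g_t(x_t)\big)^+ .$$

Sinha and Vaze (2024) achieved $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV by running adaptive gradient descent on a surrogate cost. Their policy is notably light. It keeps the current action, the violation so far and a step-size accumulator, and it discards each constraint after one use.

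They also proved an $\Omega(\sqrt T)$ lower bound on the CCV. That construction spends a new coordinate on every round, so it needs $d\ge T$. Many applications have $d\ll T$, including their own experiment, which trains a few hundred parameters on 284,807 transactions. In this regime more may be possible: they observe that, without costs, convex body chasing makes the CCV independent of $T$. The chasing policy, however, keeps the intersection of all past constraints.

This contrast motivates our question. Can a policy as light as theirs beat $\sqrt T$ violation when $d\ll T$? If it cannot, how much must a policy remember to reach a given violation?

### 1.1 Related Work

**COCO: (A) Upper bounds.** Vaze and Sinha (2025) proposed gradient descent with projection onto the intersection of all past constraints. This policy has $O(\sqrt T)$ regret. Its CCV is $O(T^{1/3})$ for $d=2$ (Balasundaram et al., 2026a) and $O_d(\sqrt T)$ in general (Sarkar and Sinha, 2026). Sarkar and Chakrabartty (2026) made the dependence on $d$ polynomial using nested convex body chasing. None of these works restricts storage.

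**(B) Lower bounds.** For fixed $d$, the polynomial lower bounds we know of concern individual algorithms. The policy of Sinha and Vaze can incur $\Omega(\sqrt T\log T)$ CCV (Vaze and Sinha, 2025). The projection policy can incur $\Omega(T^{(d-1)/(2d)})$ CCV (Balasundaram et al., 2026b).

**Space-bounded optimization.** Marsden et al. (2022) showed that query-efficient convex optimization needs superlinear memory; see Menart et al. (2026) for recent improvements. Peng and Rubinstein (2023) study memory and regret for the experts problem.

The closest result to ours is that of Blanchard (2024), on finding a point in a convex set of inradius $\epsilon$ with a separation oracle. For $e^{-d^{o(1)}}\le\epsilon\le d^{-1/2}$ and $\delta\le1/4$, randomized algorithms with $d^{1+\delta}$ bits need $d^{-2\delta}\epsilon^{-2(1-4\delta)+o(1)}$ queries. His deterministic bound covers all subquadratic memory, with an exponent that vanishes as the memory approaches $d^2$. Both bounds approach the gradient descent rate only for nearly linear memory, and neither applies in fixed dimension. There, linear memory already permits $(O(\log(1/\epsilon)))^d$ queries in the oracle model of Blanchard et al. (2023); see also Yu and Blanchard (2026).

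Our lower bound has a different origin. In our main construction, the point $0$ is known in advance to be feasible. The difficulty lies in staying feasible while moving enough to keep the regret small.

| Reference | CCV at $O(\sqrt T)$ regret | Stored between rounds | Scope |
|---|---|---|---|
| Sinha and Vaze (2024) | $O(\sqrt T\log T)$ | $d+2$ numbers | all $d$ |
| Balasundaram et al. (2026a) | $O(T^{1/3})$ | all past constraints | $d=2$ |
| Sarkar and Sinha (2026); Sarkar and Chakrabartty (2026) | $O_d(\sqrt T)$ | all past constraints | fixed $d$ |
| Sinha and Vaze (2024) | $\Omega(\sqrt T)$ | unrestricted | all policies, $d\ge T$ |
| Balasundaram et al. (2026b) | $\Omega(T^{(d-1)/(2d)})$ | all past constraints | one policy |
| **This paper** | $\Omega\big(\sqrt T\,2^{-b}/(1+b)^2\big)$ | $b\lfloor d^2/4\rfloor-\log_2T$ bits | all policies, $d\ge2$ |
| **This paper** | $O(\sqrt T\,2^{-b}\log T)$ | $b\lfloor d^2/4\rfloor+O(\Xi)$ bits | down to CCV $O(d^2\log^3T)$ |

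*Table 1: Bounds for convex costs and constraints. Here $\Xi=d\log T+d^2\log(d\log T)$.*

### 1.2 Our Contributions

1. We prove a lower bound on the product of regret and CCV for every space-bounded policy (Theorem 1). It holds for all $d\ge2$ and all $T$, allows randomization and unlimited computation, and uses only affine functions.

2. We deduce that a policy with $O(\sqrt T)$ regret that stores $k$ vectors has CCV $\Omega(T^{1/2-O(k/d)})$ (Corollary 1). Among policies of comparable size, the guarantee of Sinha and Vaze is therefore optimal up to its logarithmic factor once $d\ge\log T$.

3. We give a first-order policy whose CCV bound halves with every $\lfloor d^2/4\rfloor$ additional bits (Theorem 2). This identifies the space complexity of COCO at $O(\sqrt T)$ regret, including its leading constant (Corollary 2).

The proofs build on several known ideas. Costs orthogonal to the learner's actions come from Abernethy et al. (2008), and holding a cost until the learner moves comes from Chen et al. (2020). The principle that a short message cannot yield many independent near-null vectors of a random matrix underlies Marsden et al. (2022) and Blanchard (2024). Our adversary connects these ideas, so that the regret guarantee itself forces the policy to keep attempting to produce such vectors. Our policy combines the Online Newton Step (Hazan et al., 2007) with leverage-score sampling (Cohen et al., 2016; Calandriello et al., 2017). Its epochs are a discrete version of the exponential Lyapunov weights of Sinha and Vaze.

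## 2 The Space-Bounded COCO Problem

### 2.1 Assumptions

We keep the assumptions of Sinha and Vaze (2024).

**Assumption 1 (Convexity and Lipschitzness).** The set $\mathcal X$ is closed and convex, with Euclidean diameter $D$. All $f_t$ and $g_t$ are convex and $G$-Lipschitz on $\mathcal X$.

**Assumption 2 (Feasibility).** On every play of the game, $\mathcal X^\star\ne\emptyset$.

**Definition 1.** An *$M$-bit policy* has a state $z_t\in\{0,1\}^M$, with $z_1$ fixed, and operates by

$$x_t=\psi_t(z_t,\omega),\qquad z_{t+1}=\phi_t(z_t,f_t,g_t,\omega).$$

The measurable maps $\psi_t,\phi_t$ are arbitrary and may depend on $\mathcal X$, $G$ and $T$. The random tape $\omega$ is hidden from the adversary.

The clock, the random tape and all computation within a round are thus free. We write $\mathcal R$ and $\mathcal V$ for the suprema of $\mathbb E\,\mathrm{Regret}_T$ and $\mathbb E\,\mathrm{CCV}_T$ over adaptive, possibly randomized, adversaries satisfying Assumptions 1 and 2. Throughout, $d\ge2$ and

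$$\Delta=\lfloor d^2/4\rfloor,\qquad b=(M+\log_2T)/\Delta .$$

### 2.2 Design and Analysis of the Adversary

In this section $\mathcal X$ is a Euclidean ball. After rescaling, it is the unit ball and $G=1$. Fix an $M$-bit policy.

The adversary hides a subspace of dimension about $d/2$ on which all constraints vanish. It repeats a linear cost until the policy moves against it, and then switches to a direction orthogonal to the policy's recent moves. Small regret requires many moves. About $d/2$ independent moves close to the hidden subspace would amount to an accurate description of it. Such subspaces have $\Delta$ degrees of freedom, so $M$ bits allow an accuracy of only about $2^{-M/\Delta}$.

#### 2.2.1 Two Bounds That Do Not Involve Space

Every policy satisfies

$$\mathcal R\ge\sqrt T,\qquad \mathcal V\ge\sqrt{\min(d,T)}. \tag{1}$$

Both arguments are known (Abernethy et al., 2008; Sinha and Vaze, 2024), and we recall them for the ball.

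For the first, take $g_t=0$ and $f_t=\langle c_t,\cdot\rangle$. Here $c_t$ is a unit vector orthogonal to $x_t$, with its sign chosen so that $\langle c_t,\sum_{s<t}c_s\rangle\ge0$. The policy pays zero, while $\|\sum_tc_t\|^2\ge T$.

For the second, let $k=\min(d,T)$. On round $t\le k$, take $g_t(x)=k^{-1/2}-\sigma_t\langle e_t,x\rangle$, with $\sigma_t\in\{\pm1\}$ chosen so that $\sigma_t\langle e_t,x_t\rangle\le0$. Set all other functions to zero. Each of these rounds has violation at least $k^{-1/2}$, and the point $k^{-1/2}\sum_{t\le k}\sigma_te_t$ is feasible.

#### 2.2.2 Defining the Adversary

Set

$$\epsilon=\frac{\mathcal R}{T},\qquad \theta=2^{-b-33},\qquad \rho=\frac1{6(1+b)},\qquad q=1+\lfloor\rho d\rfloor,$$

$$d'=d-3(q-1),\qquad m=\lceil d'/2\rceil,\qquad r=\lfloor d'/2\rfloor,\qquad n=m+q-1.$$

We will use the relations

$$q\ge\rho d,\qquad q+r-1\le d,\qquad m\ge\frac d4,\qquad mr\ge\frac{d^2}{18},\qquad M+\log_2T\le(1+b)\,mr. \tag{2}$$

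The first two are immediate. For the next two, note that $d-d'\le d/(2(1+b))$, so $d'\ge d/2$. Also $d'\ge2$, because $d'=d$ when $d<6$. Hence $mr=\lfloor d'^2/4\rfloor\ge2d'^2/9\ge d^2/18$. For the last, the identity $\lfloor j^2/4\rfloor-\lfloor(j-1)^2/4\rfloor=\lfloor j/2\rfloor$ gives

$$\Delta-mr\le(d-d')\lfloor d/2\rfloor\le\Delta/(1+b),$$

which rearranges to $b\Delta\le(1+b)mr$.

The adversary draws an $n\times d$ matrix $A$ of independent standard Gaussians. Let $P$ be the orthogonal projector onto $\ker A$, and let $L$ denote the sum of the cost gradients shown so far. For each subspace $U$, fix an ordered orthonormal basis $\mathcal B(U)$ of $U^\perp$ by a rule that does not involve $A$, such as Gram–Schmidt on the projected coordinate vectors. To *select a direction* means to choose $c\in\pm\mathcal B(U)$ such that

$$\|Pc\|^2\ge\rho\qquad\text{and}\qquad\langle PL,c\rangle\ge0. \tag{3}$$

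---

**Algorithm 1: The adversary**

Begin the first *stage* with $U=\{0\}$ and select a direction $c$. On each round $t$, observe $x_t$.

1. If $\langle c,x_t\rangle\ge-\epsilon$, the round is *quiet*. Show $f_t=\langle c,\cdot\rangle$ and $g_t=0$.
2. Otherwise the round is an *alarm*. Show $f_t=0$ and proceed as follows.
   - If $\|Ax_t\|>\theta\epsilon\sqrt d$, the alarm is a *hit*. Show $g_t=\langle A^\top Ax_t,\cdot\rangle/\|A^\top Ax_t\|$.
   - If not, the alarm is a *miss*. Show $g_t=0$.
   - Replace $U$ by $\mathrm{span}(U,x_t)$. If the stage now contains $q$ hits or $r$ misses, end it and begin a new stage with $U=\{0\}$.
   - Select a new direction $c$.

---

A direction satisfying (3) always exists. At each selection, $\dim U\le q+r-2$, whereas $\dim\ker A\ge d-n=r+2q-2$. Therefore

$$\sum_{e\in\mathcal B(U)}\|Pe\|^2\ge\dim\ker A-\dim U\ge q\ge\rho d .$$

Some basis vector meets the first condition, and a choice of sign gives the second.

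Every constraint vanishes on $\ker A$, so Assumption 2 holds. By (2), a stage contains at most $d$ alarms and uses at most $d$ directions.

#### 2.2.3 Performance Analysis

**Bounding the regret.** Let $J$ be the total number of alarms. They split the quiet rounds into $J+1$ runs, whose lengths $\ell_0,\dots,\ell_J\ge0$ sum to $T-J$. By (3), a run of length $\ell$ increases $\|PL\|^2$ by at least $\rho\ell^2$. At the end of the game, Cauchy–Schwarz gives

$$\|PL\|^2\ge\rho\sum_i\ell_i^2\ge\frac{\rho(T-J)^2}{J+1}.$$

The best point of $\mathcal X\cap\ker A$ has total cost $-\|PL\|$, and the policy pays at least $-\epsilon$ on each round. Hence

$$\mathrm{Regret}_T+\epsilon T\ \ge\ \frac{\sqrt\rho\,(T-J)}{\sqrt{J+1}}\ \ge\ 0. \tag{4}$$

**Counting the misses.** The next lemma is the only place where the space bound is used.

**Lemma 1.** *With probability at least $7/8$, no stage contains $r$ misses.*

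*Proof.* Condition on the tape $\omega$, which is independent of $A$. Fix a round $t_0$, a state $z\in\{0,1\}^M$ and a sequence of $d$ labels from $[d]\times\{\pm1\}$. These data define a *replay* of one stage. The policy starts on round $t_0$ in state $z$, with $U=\{0\}$. Algorithm 1 is followed, except that the $i$-th direction is the signed element of $\mathcal B(U)$ named by the $i$-th label. The replay stops when the stage or the horizon ends, or when a label names no element.

There are at most $T2^M(2d)^d$ replays. For every $A$, each actual stage coincides with one of them.

Consider a fixed replay. It accesses $A$ only by observing $Ax$ at each alarm and, at a hit, then observing $A^\top y$ for the already known vector $y=Ax$. These observations are linear functionals of $A$, each chosen as a function of the earlier outcomes. Given such observations of a standard Gaussian vector, its component orthogonal to the observed functionals is still standard Gaussian on that orthogonal complement. This follows by induction on the number of observations.

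Now take an alarm of the replay, with action $x$. This action is determined by the earlier observations. Let $U$ be the span of the earlier alarm actions, and let $Y$ be the span of the vectors $y$ from the earlier hits. Conditionally on the earlier observations,

$$A\ \overset{\mathrm{law}}{=}\ \bar A+P_{Y^\perp}A'P_{U^\perp},$$

where $\bar A$ is fixed, $A'$ is a standard Gaussian matrix, and $P_{Y^\perp},P_{U^\perp}$ are orthogonal projectors.

We have $\dim Y^\perp\ge n-(q-1)=m$. Since $c$ is a unit vector orthogonal to $U$, we also have

$$\sigma:=\|P_{U^\perp}x\|\ge|\langle c,x\rangle|>\epsilon .$$

The projection of $Ax$ onto an $m$-dimensional subspace of $Y^\perp$ is therefore Gaussian with covariance $\sigma^2I_m$. Its density is at most $(2\pi\epsilon^2)^{-m/2}$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Thus

$$\Pr(\text{miss}\mid\text{earlier observations})\le\big(\theta\sqrt{ed/m}\big)^m\le(4\theta)^m .$$

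There are at most $2^d$ ways to place $r$ misses among at most $d$ alarms. So the replay contains $r$ misses with probability at most $2^d(4\theta)^{mr}$.

Finally, take a union bound over the replays. By (2), $T2^M\le2^{(1+b)mr}$ and $(4d)^d\le2^{3d^2/2}\le2^{27mr}$. The total probability is at most

$$T2^M(4d)^d(4\theta)^{mr}\le\big(2^{b+30}\theta\big)^{mr}=8^{-mr}\le\tfrac18.\qquad\blacksquare$$

**Bounding the CCV.** A standard Gaussian $n\times d$ matrix satisfies $\mathbb E\|A\|\le\sqrt n+\sqrt d$ (Davidson and Szarek, 2001). By Markov's inequality, $\|A\|\le16\sqrt d$ with probability at least $7/8$. In that case every hit has violation

$$g_t(x_t)=\frac{\|Ax_t\|^2}{\|A^\top Ax_t\|}\ge\frac{\|Ax_t\|}{\|A\|}\ge\frac{\theta\epsilon}{16}.$$

At least $\lfloor J/d\rfloor$ stages are completed, and on the event of Lemma 1 each of them contains $q\ge\rho d$ hits. Hence, with probability at least $3/4$,

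$$J\ge d\quad\Longrightarrow\quad\mathrm{CCV}_T\ge\frac{\rho\,\theta\epsilon J}{32}. \tag{5}$$

**Combining the bounds.** Let $J_0=\rho T^2/(128\mathcal R^2)$. By (1), $J_0\le T/2$.

Suppose first that $J_0\ge d$. The left side of (4) is non-negative and has expectation at most $2\mathcal R$. With probability at least $1/2$, it is therefore at most $4\mathcal R$. On that event, either $J\ge T/2$ or (4) gives $J+1\ge2J_0$. In both cases $J\ge J_0$. This event and (5) hold together with probability at least $1/4$, so

$$\mathcal V\ge\frac{\rho\,\theta\epsilon J_0}{128}=2^{-14}\rho^2\theta\,\frac{T}{\mathcal R}.$$

Suppose instead that $J_0<d$, which means $\mathcal R>T\sqrt{\rho/(128d)}$. If $d\le T$, then (1) gives $\mathcal R\mathcal V\ge T\sqrt{\rho/128}$. If $d>T$, it gives $\mathcal R\mathcal V\ge T$.

In every case $\mathcal R\mathcal V\ge2^{-14}\rho^2\theta T$. Undoing the normalization proves the lower bound.

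**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$ and $T\ge1$, and let $\mathcal X\subset\mathbb R^d$ be a Euclidean ball of diameter $D$. Every $M$-bit policy, deterministic or randomized, satisfies*

$$\mathcal R\cdot\mathcal V\ \ge\ c_0\,G^2D^2\,\frac{T\,2^{-b}}{(1+b)^2},\qquad b=\frac{M+\log_2T}{\lfloor d^2/4\rfloor}.$$

A policy that stores $k\ge1$ vectors with $O(\log T)$ bits per coordinate has $b=O((k/d)\log T)$. Since $(1+b)^2=O(2^b)$, we obtain the following.

**Corollary 1.** *If such a policy has $\mathcal R=O(GD\sqrt T)$ on the ball, then $\mathcal V=\Omega(GD\,T^{1/2-O(k/d)})$. In particular, $\mathcal V=\Omega(GD\sqrt T)$ whenever $d\ge k\log T$.*

**Remarks.** Corollary 1 covers any choice of Lyapunov function or step size. It also covers momentum, diagonal preconditioning, and sketches or buffers of $O(d/\log T)$ past constraint gradients, all at logarithmic precision.

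Against Algorithm 1, each objective alone is cheap. Playing $0$ gives no violation, and gradient descent gives $O(\sqrt T)$ regret with one stored vector. Quadratic space is needed only to do well on both.

## 3 An Online Policy with Matching Space

We now show that the coefficient $d^2/4$ is correct. Let $\mathcal X$ be any set satisfying Assumption 1, normalized so that $G=D=1$ and $0\in\mathcal X$. All subgradients are chosen with norm at most $1$. We write $\|y\|_H^2=y^\top Hy$, and $\mathcal P_{\mathcal X}$ denotes the Euclidean projection.

### 3.1 Designing a Policy with a Rounded Preconditioner

The policy learns a matrix $H$ that shortens its steps in the directions where it has violated constraints. Reducing the violation by a factor of $2^b$ calls for a condition number of about $4^b$. Storing such a symmetric matrix entry by entry would take about $bd^2$ bits, four times too many. The following lemma removes this factor. Its proof is in Appendix A.1.

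**Lemma 2.** *Let $n\ge1$ and $0<\zeta\le1$. There is a map $\mathrm{Round}$ on positive definite $n\times n$ matrices with $e^{-\zeta}H\preceq\mathrm{Round}(H)\preceq H$ and the following property. For every $K\ge1$, the image of $\{H:\frac12I\preceq H\preceq KI\}$ can be indexed with*

$$\tfrac12\lfloor n^2/4\rfloor\log_2K+O\big(n^2\log(2n/\zeta)+n\log\log(4K)\big)\quad\text{bits}.$$

**Pre-processing.** Write $\bar x=(x,1)\in\mathbb R^{d+1}$, $v_t=(g_t(x_t))^+$ and $\nabla_t=(\nabla f_t(x_t),0)$. Set

$$a_t=\big(\nabla g_t(x_t),\,-\langle\nabla g_t(x_t),x_t\rangle\big)\quad\text{if }v_t>0,\qquad a_t=0\quad\text{otherwise}.$$

Then $\|a_t\|^2\le2$ and $\langle a_t,\bar x_t\rangle=0$. For every $u\in\mathcal X^\star$, convexity gives

$$s_t(u):=\langle a_t,\bar x_t-\bar u\rangle=-\langle a_t,\bar u\rangle\in[v_t,1]. \tag{6}$$

**Parameters.** Let $\Lambda=(d+1)\ln(3T^2)$, and choose a violation scale $W$ with $68\Lambda^2\le W\le\sqrt T$. Set

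$$\kappa=\frac T{W^2},\qquad\beta=\frac1{4\Lambda},\qquad\zeta=\frac1{32\Lambda^2}.$$

We use Lemma 2 with this $\zeta$ for matrices of size $d+1$.

---

**Algorithm 2: Space-bounded policy for COCO**

The state consists of a point $y$ on the grid $(dT^3)^{-1}\mathbb Z^d$, a matrix $H$, a counter $Q$ and an epoch index $j$. Initially $y=0$, $H=I$ and $Q=j=0$. On each round $t$:

1. Play $x_t=\mathcal P_{\mathcal X}(y)$, and compute $v_t,\nabla_t,a_t$.
2. Let $w_t=\|a_t\|_{H^{-1}}^2$. Set $p_t=w_t/W$ if $w_t>1/\kappa$, and $p_t=0$ otherwise.
3. Draw a fresh $\xi_t\sim\mathrm{Bernoulli}(p_t)$. If $\xi_t=1$, *update* $H\leftarrow\mathrm{Round}(H+\beta a_ta_t^\top/w_t)$.
4. With $\eta_j=2^{-j}/\sqrt T$ and $h_t=\eta_j\nabla_t+a_t/W$, compute
$$x'_{t+1}=\arg\min_{x\in\mathcal X}\ \langle h_t,\bar x\rangle+\tfrac12\|\bar x-\bar x_t\|_H^2 .$$
5. Set $y$ to a grid point nearest to $x'_{t+1}$, and set $Q\leftarrow Q+\lfloor Tv_t\rfloor/T$.
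6. If $Q\ge32W$, begin a new epoch: set $j\leftarrow j+1$, $Q\leftarrow0$ and $H\leftarrow I$.

---

### 3.2 Performance Bounds

**Bounding the space.** Consider one epoch. Each update raises $\ln\det H$ by at least

$$\ln(1+\beta)-(d+1)\zeta\ge\beta/4,$$

and raises $\|H\|$ by at most $2\beta\kappa\le T$. Hence $\|H\|\le1+T^2$ and $\ln\det H\le\Lambda$. The epoch therefore contains at most $4\Lambda/\beta=16\Lambda^2$ updates.

It follows that $e^{-1/2}I\preceq H\preceq(1+8\Lambda\kappa)I$, both before and after each rounding. In particular,

$$\tfrac12I\preceq H\preceq9\Lambda\kappa I. \tag{7}$$

This also gives $w_t\le4$, so $p_t$ is a valid probability.

The variables $y,Q,j$ take $O(d\log T)$ bits, since $d\le T$. The matrix is either $I$ or the rounding of a matrix satisfying (7). By Lemma 2 and $\lfloor(d+1)^2/4\rfloor\le\Delta+d$, the whole state fits in

$$\Delta\log_2(\sqrt T/W)+O(d\log T+d^2\log\Lambda)\quad\text{bits}. \tag{8}$$

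**The inequality for one epoch.** We need two properties of the sampling, which are proved in Appendix A.2. Terms multiplied by $\xi_t=0$ are read as zero.

**Lemma 3.** *Against any adaptive adversary, with probability at least $1-1/T$, every epoch $\mathcal I$ satisfies*

$$\sum_{t\in\mathcal I}\xi_t\frac{\beta a_ta_t^\top}{w_t}\preceq I+\frac1W\sum_{t\in\mathcal I}a_ta_t^\top\qquad\text{and}\qquad\sum_{t\in\mathcal I}p_t\le34\Lambda^2 .$$

Assume this event. Fix $u\in\mathcal X^\star$ and an epoch $\mathcal I_j$. Within the epoch, let $H_{t-1}$ and $H_t$ be the matrices before and after step 3 of round $t$. The optimality condition in step 4 gives the usual mirror descent inequality

$$\langle h_t,\bar x_t-\bar u\rangle\le\tfrac12\|\bar x_t-\bar u\|_{H_t}^2-\tfrac12\|\bar x'_{t+1}-\bar u\|_{H_t}^2+\tfrac12\|h_t\|_{H_t^{-1}}^2 .$$

We treat the three terms on the right in turn.

- Rounding never increases the matrix, so
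$$\|\bar x_t-\bar u\|_{H_t}^2\le\|\bar x_t-\bar u\|_{H_{t-1}}^2+\xi_t\beta s_t(u)^2/w_t .$$
- Projection is non-expansive, so $\|x_{t+1}-x'_{t+1}\|\le1/(2T^3)$. Since $\|H_t\|\le2T^2$, replacing $x'_{t+1}$ by $x_{t+1}$ changes the second term by at most $1/T$.
- Since $H_t\succeq\frac12I$, $H_t\succeq\frac12H_{t-1}$ and $w_t\le1/\kappa+Wp_t$, the third term is at most
$$2\eta_j^2+\frac{2w_t}{W^2}\le\frac4T+\frac{2p_t}W .$$

Let $R_j(u)=\sum_{t\in\mathcal I_j}(f_t(x_t)-f_t(u))$. Summing over the epoch, which starts from $H=I$, yields

$$\eta_jR_j(u)+\frac1W\sum_{t\in\mathcal I_j}s_t(u)\le\frac12+5+\frac2W\sum_{t\in\mathcal I_j}p_t+\frac12\sum_{t\in\mathcal I_j}\xi_t\frac{\beta s_t(u)^2}{w_t}.$$

By Lemma 3, the term involving $p_t$ is at most $1$. For the last sum, evaluate the matrix inequality of Lemma 3 at $\bar u$. Using (6) and $\|\bar u\|^2\le2$, that sum is at most $2+W^{-1}\sum_ts_t(u)$. Rearranging and applying (6) again, we get

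$$\eta_jR_j(u)+\frac1{2W}\sum_{t\in\mathcal I_j}v_t\le8. \tag{9}$$

**Bounding the regret.** A completed epoch has violation at least $32W$. By (9), it satisfies $R_j(u)\le-8\cdot2^j\sqrt T$. The last epoch, with index $j^\star$, satisfies $R_{j^\star}(u)\le8\cdot2^{j^\star}\sqrt T$. These bounds hold for all $u\in\mathcal X^\star$ at once, so

$$\mathrm{Regret}_T\le8\sqrt T\Big(2^{j^\star}-\sum_{j<j^\star}2^j\Big)=8\sqrt T .$$

**Bounding the CCV.** Lipschitzness gives $R_j(u)\ge-T$, so epoch $j$ can be completed only if $8\cdot2^j\le\sqrt T$. There are therefore at most $\frac12\log_2T$ epochs. Each has violation at most $32W+2$, allowing for its final round and for the rounding of $Q$. Thus $\mathrm{CCV}_T\le(16W+1)\log_2T$.

Outside the event of Lemma 3, both metrics are at most $T$, which adds at most $1$ to their expectations. Restoring $G$ and $D$ proves the upper bound.

**Theorem 2.** *Let $\Lambda=(d+1)\ln(3T^2)$ and $68\Lambda^2\le W\le\sqrt T$. Under Assumptions 1 and 2, Algorithm 2 achieves*

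$$\mathcal R\le9\,GD\sqrt T,\qquad\mathcal V\le17\,GD\,W\log_2T,$$

*and it is an $M$-bit policy with*

$$M=\lfloor d^2/4\rfloor\log_2\frac{\sqrt T}{W}+O\big(d\log T+d^2\log(d\log T)\big).$$

**Remarks.** The smallest admissible $W$ gives $O(d^2\log^3T)$ CCV; we have not optimized these powers.

At the other extreme, one may run Algorithm 2 with $W=2\sqrt T$ in any dimension. Then $w_t\le2<1/\kappa$, so $H$ stays equal to $I$ and (9) holds deterministically. This recovers the rates of Sinha and Vaze with $O(d\log(dT))$ bits, and confirms that those rates are attainable at finite precision.

### 3.3 The Space Complexity of COCO

**Corollary 2.** *Fix $d\ge2$, $\alpha\in(0,1/2)$ and $C\ge9$, and let $\mathcal X$ be a Euclidean ball. Let $M^\star$ be the least number of bits with which a policy can achieve $\mathcal R\le C\,GD\sqrt T$ and $\mathcal V\le GD\,T^\alpha$. For all sufficiently large $T$,*

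$$M^\star=\left(\frac{1-2\alpha}{8}\,d^2+O(d)\right)\log_2T,$$

*where the constant in $O(d)$ is absolute.*

*Proof.* By Theorem 1, such a policy has $2^b(1+b)^2\ge(c_0/C)\,T^{1/2-\alpha}$. Hence $b\ge(\frac12-\alpha-o(1))\log_2T$, and

$$M^\star\ge\big((\tfrac12-\alpha)\Delta-1-o(1)\big)\log_2T .$$

Conversely, Theorem 2 with $W=T^\alpha/(17\log_2T)$ gives

$$M^\star\le\big((\tfrac12-\alpha)\Delta+O(d)+o(1)\big)\log_2T .$$

It remains to note that $|\Delta-d^2/4|\le1/4$. $\blacksquare$

## 4 Conclusion

At $O(\sqrt T)$ regret, the room for improving on $\sqrt T$ violation is governed by storage: each halving of the CCV costs about $d^2/4$ bits. Our upper and lower bounds agree up to $O(d\log T)$ bits of state and a $\mathrm{poly}(d,\log T)$ factor in the CCV.

Several questions remain. We have matched Theorem 1 only at regret $\Theta(\sqrt T)$, and only with a randomized policy. For randomized policies, our lower bound uses an adaptive adversary, and we do not know whether an oblivious one suffices. The corresponding trade-off for strongly convex costs is also left open.

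## A Appendix

### A.1 Proof of Lemma 2

**The factorization.** Run Cholesky elimination on $H$, always pivoting on the largest remaining diagonal entry. After a permutation of the coordinates, which we record, this gives $H=L\Gamma L^\top$. Here $L$ is unit lower triangular and $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$. We use three standard properties.

- We have $|L_{ij}|\le1$, because no entry of a positive definite matrix exceeds its largest diagonal entry in absolute value.
- We have $\gamma_1\ge\dots\ge\gamma_n$, because elimination does not increase diagonal entries.
- Each $\gamma_i$ lies between the extreme eigenvalues of $H$, because it is a diagonal entry of a Schur complement.

**The rounding.** Round each $\gamma_i$ down to an integer power $\tilde\gamma_i$ of $e^{\zeta/4}$. This preserves their order. Write $\tilde\Gamma=\mathrm{diag}(\tilde\gamma_i)$, and for $i>j$ set

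$$\delta_{ij}=\frac{\zeta}{16n}\sqrt{\tilde\gamma_i/\tilde\gamma_j}\ \le\ \frac1{16n}.$$

We build a unit lower triangular matrix $\tilde L$ by working down each column, as in the nearest-plane rounding of Babai (1986). Since

$$(L^{-1}\tilde L)_{ij}=\tilde L_{ij}+\sum_{j\le k<i}(L^{-1})_{ik}\tilde L_{kj},$$

we can choose $\tilde L_{ij}\in\delta_{ij}\mathbb Z$ so that $|(L^{-1}\tilde L)_{ij}|\le\delta_{ij}$. Thus $\tilde L=L(I+F)$, where $F$ is strictly lower triangular and $|F_{ij}|\le\delta_{ij}$. In particular, $|\tilde L_{ij}|\le2$. Define $\mathrm{Round}(H)=e^{-\zeta/4}\tilde L\tilde\Gamma\tilde L^\top$, with the permutation undone.

**Accuracy.** The matrix $Z=\tilde\Gamma^{-1/2}F\tilde\Gamma^{1/2}$ has entries of size at most $\zeta/(16n)$, so $\|Z\|\le\zeta/16$. The eigenvalues of $(I+Z)(I+Z)^\top$ therefore lie in $[e^{-\zeta/4},e^{\zeta/4}]$. Moreover,

$$\tilde L\tilde\Gamma\tilde L^\top=L\tilde\Gamma^{1/2}(I+Z)(I+Z)^\top\tilde\Gamma^{1/2}L^\top\qquad\text{and}\qquad e^{-\zeta/4}\Gamma\preceq\tilde\Gamma\preceq\Gamma .$$

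Hence $e^{-3\zeta/4}H\preceq\mathrm{Round}(H)\preceq H$.

**Counting.** Suppose that $\frac12I\preceq H\preceq KI$. Then every $\tilde\gamma_i$ lies in $[1/4,K]$. The permutation and $\tilde\Gamma$ together take $O(n\log(2n/\zeta)+n\log\log(4K))$ bits. Given $\tilde\Gamma$, the entry $\tilde L_{ij}$ has at most $5/\delta_{ij}$ possible values. The base-2 logarithm of the number of possible matrices $\tilde L$ is thus at most

$$\binom n2\log_2\frac{80n}{\zeta}+\frac12\sum_{i>j}\log_2\frac{\tilde\gamma_j}{\tilde\gamma_i}.$$

Finally, since the $\tilde\gamma_i$ are non-increasing,

$$\sum_{i>j}\log_2\frac{\tilde\gamma_j}{\tilde\gamma_i}=\sum_{k=1}^{n-1}k(n-k)\log_2\frac{\tilde\gamma_k}{\tilde\gamma_{k+1}}\le\lfloor n^2/4\rfloor\log_2(4K).\qquad\blacksquare$$

### A.2 Proof of Lemma 3

Condition on the history at the start of an epoch, and number its rounds $1,2,\dots$. All processes below are stopped when the epoch or the horizon ends. The quantities $a_t,w_t,p_t$ are determined before $\xi_t$ is drawn, so the argument allows an adaptive adversary.

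**The matrix inequality.** Define

$$B_t=I+\frac1W\sum_{s\le t}a_sa_s^\top,\qquad S_t=\sum_{s\le t}\xi_s\frac{\beta a_sa_s^\top}{w_s}.$$

Let $\nu_t=\beta\|a_t\|_{B_t^{-1}}^2/w_t$ if $p_t>0$, and $\nu_t=0$ otherwise. Let $\Psi_t=\sum_{s\le t}\xi_s\nu_s$.

For positive definite $B$, Cauchy–Schwarz gives $aa^\top\preceq\|a\|_{B^{-1}}^2B$. Since $B_t$ is non-decreasing and rounding never increases a matrix,

$$S_t\preceq\Psi_tB_t,\qquad H_t\preceq I+S_t\preceq(1+\Psi_t)B_t .$$

It therefore suffices to show that $\Psi_t$ never exceeds $1$.

As long as $\Psi_{t-1}\le1$, we have $H_{t-1}\preceq2B_t$, and hence $\nu_t\le2\beta$. The matrix determinant lemma gives

$$\frac1W\|a_t\|_{B_t^{-1}}^2=1-\frac{\det B_{t-1}}{\det B_t}\le\ln\frac{\det B_t}{\det B_{t-1}} .$$

Since $\|B_t\|\le1+T$, it follows that $\sum_{s\le t}p_s\nu_s\le\beta\ln\det B_t\le\beta\Lambda$.

Because $e^z\le1+2z$ on $[0,1]$, the process

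$$\exp\Big(\frac{\Psi_t}{2\beta}-\frac1\beta\sum_{s\le t}p_s\nu_s\Big),$$

stopped when $\Psi_t$ first exceeds $1$, is a non-negative supermartingale starting from $1$. If $\Psi_t$ does exceed $1$, the process is then at least $e^{2\Lambda-\Lambda}$. By Markov's inequality, this has probability at most $e^{-\Lambda}$.

**The sampling probabilities.** Conditionally on the past, $\mathbb E\,e^{-\xi_t}=1-(1-e^{-1})p_t\le e^{-p_t/2}$. So $\exp\big(\sum_{s\le t}(p_s/2-\xi_s)\big)$ is a supermartingale. An epoch contains at most $16\Lambda^2$ updates. Hence, except with probability $e^{-\Lambda}$,

$$\sum_tp_t\le2\sum_t\xi_t+2\Lambda\le34\Lambda^2 .$$

There are at most $T$ non-empty epochs, so the total failure probability is at most $2Te^{-\Lambda}\le1/T$. $\blacksquare$
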